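# On the cost of constant relative errors without hybrid steps: convex functions are harder than quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider deterministic methods that minimize a convex function on an infinite-dimensional Hilbert space from data with a constant relative error $\sigma\in(0,1)$. The data are proximal points, with regularization parameters bounded away from zero, or gradients of a smooth function. The exact subgradient required by a hybrid step is not available. On convex quadratics, $N$ steps achieve accuracy $O(N^{-\beta})$ for every $\beta<2-\frac2\pi\arcsin\sigma$. We prove that, for every $\sigma$, the best exponent on general convex functions is strictly smaller. For small $\sigma$, the loss from the error-free exponent $2$ is at least of order $\sqrt\sigma/\ln(1/\sigma)$, whereas on quadratics it is $O(\sigma)$.

**Keywords:** proximal point method, relative error, hybrid steps, oracle complexity, lower bounds.

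## 1 Introduction

The Proximal Point method [13] minimizes a convex function $f$ on a real Hilbert space $H$ by solving subproblems of the form $0\in\partial f(\tilde z)+\lambda(\tilde z-z)$. Solodov and Svaiter [14] showed that a fixed relative tolerance $\sigma\in(0,1)$ is enough. They accept $\tilde z$ when

$$\tilde v\in\partial f(\tilde z),\qquad \|\tilde v+\lambda(\tilde z-z)\|\le\sigma\lambda\|\tilde z-z\|, \tag{1}$$

and then take the hybrid step $z-\lambda^{-1}\tilde v$. Such steps are compatible with acceleration. For constant $\lambda$ and any $\sigma$, the method of Monteiro and Svaiter [9] keeps the rate $O(N^{-2})$ in function values that Güler [4] obtained with exact subproblems.

Gárciga Otero, Iusem and Svaiter [3] proved that the classical iteration can be unbounded if the hybrid step is omitted. Their result concerns one iteration. It leaves open what an arbitrary method can do when it receives $\tilde z$ but not $\tilde v$. We study this problem for two oracles.

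**(P)** Given $z\in H$ and $\lambda\ge1$, the oracle returns a point $\tilde z$ satisfying (1) for some undisclosed $\tilde v$.

**(G)** The function $f$ has a $1$-Lipschitz gradient. Given $z\in H$, the oracle returns, as in Polyak's model [12], a vector $a$ with

$$\|a-\nabla f(z)\|\le\sigma\|\nabla f(z)\|. \tag{2}$$

A *method* is any deterministic procedure that starts from a point $z^0$, runs for $N$ rounds, and outputs a point $\hat z\in H$. In each round it may submit any finite number of queries. It also learns the exact values of $f$ at the queried points and, under (P), at the returned points.

Most of the available results concern (G). For strongly convex functions with condition number $\kappa$, full acceleration survives when $\sigma$ is at most a small multiple of $\kappa^{-1/2}$ [7, 16]; see also [2]. Conversely, Vasin and Gasnikov [15] proved that every fixed $\sigma>0$ rules out the rate $O(N^{-2})$, and that tolerances of order $1/\ln\kappa$ already slow down convergence. Their examples are quadratic. This is natural, since with exact gradients quadratics are as hard as any smooth convex function, up to constant factors [10, 11].

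On quadratics, a linear filter attains every exponent below

$$\beta_Q(\sigma)=2-\tfrac2\pi\arcsin\sigma \tag{3}$$

(Proposition 3). This leads to two questions:

1.) Are quadratics still the worst case under relative errors? That is, can every exponent below $\beta_Q(\sigma)$ be attained on all convex functions?

2.) If not, does a small tolerance $\sigma$ at least cost only $O(\sigma)$ in the exponent?

We prove that both answers are negative when $H$ is infinite-dimensional, for either oracle. For every $\sigma\in(0,1)$, the best exponent on convex functions is strictly smaller than $\beta_Q(\sigma)$. It is also at most $2-c_0\sqrt\sigma/\ln(e/\sigma)$, where $c_0>0$ is an absolute constant. No quadratic example can give the first bound, or the second one for small $\sigma$. We do not determine the best exponent itself.

The example in [3] places the errors in a direction along which the function is constant. Here the errors conceal directions along which it decreases, and they do so at many scales. At each scale we conceal a fraction $\eta$ of the mass at the leading edge of a subgradient, which gains a factor $1/(1-\eta)$ in the lower bound. The main point is that a non-quadratic function can do this with a relative error of only $O(\eta^2)$.

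Some ingredients are classical. Maxima of shifted coordinates and resisting oracles go back to [10], and we use the latter in the form of [1]. Smoothing of such maxima appears in [5]. Proposition 2(i) is an estimate of Helson–Szegő type [6]. Proposition 3 combines fractional differences [8] with a frequency-domain argument in the spirit of [2].

We will use the following equivalence, which is checked by expanding squares:

$$\|v-a\|\le\sigma\|v\|\iff\|v-a'\|\le\sigma\|a'\|,\qquad\text{where } a'=\frac a{1-\sigma^2}. \tag{4}$$

## 2 Settling the two questions

Vectors are indexed by the positive integers and extended by zero when needed. We write $e_i$ for the unit vectors, $V_t=\operatorname{span}\{e_1,\dots,e_t\}$, and $g(I)=\sum_{i\in I}g_i$. Intervals are intervals of integers, and inequalities between vectors hold entrywise.

A *triple* in $\mathbb R^n$ is an element $(g,p,\tau)$ where $g\in\mathbb R^n$ is a probability vector, $0\le p\le g$, and $0\le\tau\le1$. A compact convex set $\mathcal K$ of triples defines the convex function

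$$\phi(x)=\max\{\langle g,x\rangle-\tau:\ (g,p,\tau)\in\mathcal K\},$$

and $\mathcal K(x)$ denotes the set of maximizers. We put

$$E_t(g,p)=g-(g_1,\dots,g_{t-1},p_t,0,0,\dots).$$

This nonnegative vector is the part of the subgradient $g$ that the oracle will conceal when it discloses the $t$-th coordinate.

We begin with the construction of $\phi$. Fix integers $m\ge8$ and $n_0\ge2$, and set

$$\eta=\frac1m,\quad\theta=1-\eta,\quad w=m^7,\quad B=m^9,\quad C=B-w,\quad n_j=n_0B^j,\quad\gamma_j=\frac{\theta^{-j}}{2n_j}.$$

**Proposition 1.** *For every $J\ge0$ there exist a compact convex set $\mathcal K_J$ of triples in $\mathbb R^{n_J}$ and a set $\mathcal T_J\subset\{1,\dots,n_J\}$ with $(n_0-1)(C-2)^J$ elements such that:*

*a) Some $(g^\circ,p^\circ,\tau^\circ)\in\mathcal K_J$ has $\tau^\circ<1$ and $g_i^\circ=0$ for all $i\le\max\mathcal T_J$.*

*b) Let $t\in\mathcal T_J$, $x\in V_t$ and $(g,p,\tau)\in\mathcal K_J(x)$, and assume that $-\gamma_Jp_t\le x_t\le0$. Then there are intervals $I_j$ with $|I_j|=642\,m^5n_j$ such that*

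$$E_t(g,p)\le\sum_{j=0}^{J-1}\frac{3\eta\,g(I_j)}{wn_j}\,\mathbf 1_{[t,\,t+2wn_j)}. \tag{5}$$

*Proof.* Let $\mathcal K_0$ be the convex hull of the triples $(e_i,e_i,(i-1)/n_0)$, $1\le i\le n_0$, and let $\mathcal T_0=\{1,\dots,n_0-1\}$. The triple with $i=n_0$ gives (a). In (b) we have $x_t>-1/n_0$, so no index $i>t$ attains the maximum. Hence $E_t(g,p)=0$.

Assume the statement for $J$, and write $\mathcal K,\mathcal T,n,\gamma$ for the objects with index $J$.

*Step 1: the construction.* Divide the coordinates of $\mathbb R^{Bn}$ into $B$ consecutive *cells* of length $n$. Write $x^b\in\mathbb R^n$ for the part of $x$ in cell $b$. Let $\mathcal T_{J+1}$ consist of the copies of $\mathcal T$ in the cells $1,\dots,C-2$.

Consider sequences $\rho\in[0,1]^{\mathbb Z}$ that equal $1$ for $b\le0$ and $0$ for $b>C$. For these, define

$$(A\rho)_i=\frac1m\sum_{b=i-m+1}^i\rho_b,\qquad\Gamma(\rho)=\sum_{i\ge1}(A\rho)_i^2.$$

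The function $\Gamma$ is convex and strictly increasing in each of $\rho_1,\dots,\rho_C$. Also $\Gamma\le C+m-1<B$. From $\partial_k\Gamma(\rho)=\frac2m\sum_{i=k}^{k+m-1}(A\rho)_i$ we get

$$\theta\min_{b<k}\rho_b\le\partial_k\Gamma(\rho)\le2. \tag{6}$$

Suppose that $\rho$ vanishes after $k$, that $k<b\le\min\{k+w,C\}$, and that $r\in[0,1]$. The supports of $A\rho$ and $A\mathbf 1_{(k,b]}$ share fewer than $m$ indices, and $\|A\mathbf 1_{(k,b]}\|^2\le w$. Therefore

$$\Gamma(\rho+r\mathbf 1_{(k,b]})\le\Gamma(\rho)+2mr+wr^2. \tag{7}$$

A *profile* is a nonincreasing sequence $R\in[0,1]^{\mathbb Z}$ with $R_b=1$ for $b\le1$. Let $1\le k\le C$. Take a profile $R$ vanishing after $k$ and an *inner triple* $(g',p',\tau')\in\mathcal K$. A *piece of type $k$* built from these data is any triple $(g,p,\tau)$ in $\mathbb R^{Bn}$ of the following form.

- For $b<k$, $g^b$ is a nonnegative vector whose entries sum to $R_b-R_{b+1}$.
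- In cell $k$, $g^k=\theta R_kg'$ and $p^k=\theta R_kp'$. In all other cells $p$ vanishes.
- In the cells $k+1,\dots,k+w$, every entry of $g$ equals $\eta R_k/(wn)$. We call this part the *tail*. In later cells $g$ vanishes.
- $\Gamma(\rho)/B\le\tau\le1$, where $\rho$ is $R$ with the entry $R_k$ replaced by $\tau'R_k$.

The data $R$, $(g^b)_{b<k}$ and $R_k(g',p',\tau')$ range over a compact convex set, and $g,p,\rho$ are affine functions of them. So the pieces of type $k$ form a compact convex set. Let $\mathcal K_{J+1}$ be the convex hull of the pieces of all types. A piece of type $C$ with $R_C=1$ and $\tau=\Gamma(\rho)/B$ gives (a).

Now take $t,x,(g,p,\tau)$ as in (b), with index $J+1$. Suppose that $t$ is the coordinate $t'\in\mathcal T$ of the cell $l\le C-2$. Put $y=Bx$, and let $Y_b$ be the largest entry of $y^b$. Then $y^b=0$ for $b>l$.

The triple $(g,p,\tau)$ is a convex combination, with positive weights $\omega_k$, of at most one piece of each type $k$. We call these pieces *active*. Each of them maximizes the *value* $\langle g,y\rangle-\Gamma(\rho)$ among all pieces. Let $\mathcal V$ be the maximal value.

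*Step 2: active pieces of type $k>l$ are supported before $t$.* This is clear if $R_l=0$, so assume $R_l>0$.

Suppose that $Y_l\le0$. Truncate $R$ after $l$, keep the cells before $l$, and form a piece of type $l$ with the inner triple from (a). The linear part of the value does not decrease. The term $\Gamma$ decreases strictly, because $\tau^\circ<1$. This contradicts maximality.

Thus $Y_l>0$. Since $y_t\le0$, this maximum is attained only at coordinates before $t$. Compare with the piece of type $l+1$ obtained by truncating $R$ after $l$ and placing the whole mass $R_l$ on such a coordinate. This does not increase $\Gamma$. Maximality then forces $R_{l+1}=0$, and forces the mass in cell $l$ to lie where $Y_l$ is attained. The claim follows.

*Step 3: the piece of type $l$.* Suppose that there is an active piece of type $l$ with $R_l>0$. Put $\xi=\omega_l\theta R_l$ and $r=\partial_l\Gamma(\rho)$. By (6), $r\ge\theta R_l\ge\xi$.

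The value is a concave differentiable function of the inner triple. The first-order optimality condition shows that $(g',p',\tau')$ maximizes $\theta\langle g',y^l\rangle-r\tau'$ over $\mathcal K$. In other words, it belongs to $\mathcal K(x')$, where $x'=\theta y^l/r\in V_{t'}$. Since $p_t=\xi p'_{t'}$ and $\theta B\gamma_{J+1}=\gamma$,

$$0\ge x'_{t'}\ge-\frac{\theta B\gamma_{J+1}\xi}{r}\,p'_{t'}\ge-\gamma p'_{t'}.$$

So the induction hypothesis applies to $(g',p',\tau')$. If there is no such piece, put $\xi=0$.

Let $\nu$ be the weighted total mass of the tails of the active pieces of type at most $l$. By Step 2 and the linearity of $E_t$,

$$E_t(g,p)\le\xi E_{t'}(g',p')+\frac{\nu}{wn}\,\mathbf 1_{[t,\,t+2wn)}, \tag{8}$$

where the first term is placed in cell $l$. As $g^l\ge\xi g'$, that term is bounded by the summands of (5) with $j<J$, after shifting the intervals. It remains to find an interval $I$ of length at most $642m^5n$ with $\nu\le3\eta\,g(I)$. We may assume $\nu>0$.

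*Step 4: active profiles nearly maximize one concave function.* For profiles vanishing after $C-1$, define

$$W(R)=\sum_{b=1}^{C-1}(R_b-R_{b+1})Y_b-\Gamma(R).$$

This is the value of a piece of type $C$ with $R_C=0$. Hence $W\le\mathcal V$.

Take an active piece of type $k\le l$ with profile $R$. Put $a=R_k$, $\Delta=\mathcal V-W(R)$, and $X=\max_{k<b\le k+w}Y_b-Y_k$. Bound the entries of $y$ in each cell by their maximum, and use the upper bound in (6). This gives

$$\Delta\le\eta aX+2a.$$

The maximum in $X$ is attained at some $b\le l+1$, because $Y_b=0$ for all $b>l$. Then $R+2\eta a\mathbf 1_{(k,b]}$ is a profile vanishing after $C-1$. Evaluating $W$ at this profile and using (7), we get

$$\Delta\ge2\eta aX-4a-4m^5a^2.$$

Eliminating $X$ between the two inequalities,

$$\mathcal V-W(R)\le8a+4m^5a^2. \tag{9}$$

*Step 5: the interval.* Let $\bar a$ be the largest of the numbers $a$ in Step 4. Let $\omega$ be the total weight of the active pieces of type at most $l$. Then $\nu\le\eta\bar a\omega$.

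If $\bar a\le\eta^4$, divide the cells into $m^4$ groups of $m^5$ consecutive cells. One group $I$ has $g(I)\ge\eta^4$, so $\nu\le\eta\,g(I)$.

Assume now that $\bar a>\eta^4$. The right-hand side of (9) is then at most $5m^5\bar a^2$. Let $\bar R$ and $\bar k$ be the profile and the type of a piece attaining $\bar a$. For every profile $R$ of Step 4,

$$\tfrac14\|A(R-\bar R)\|^2=W\Big(\frac{R+\bar R}2\Big)-\frac{W(R)+W(\bar R)}2\le5m^5\bar a^2.$$

Put $\ell=320m^5$. Among any $\ell$ consecutive indices there is then one with $|(AR)_i-(A\bar R)_i|\le\bar a/4$.

We have $(A\bar R)_i\ge\bar a$ for $i\le\bar k$, and $(A\bar R)_i=0$ for $i\ge\bar k+m$. Also $R_i\le(AR)_i\le R_{i-m+1}$. Since $R$ is nonincreasing, it follows that

$$R_{\bar k-\ell-m}\ge\tfrac34\bar a,\qquad R_{\bar k+\ell+m}\le\tfrac14\bar a.$$

A piece has mass at least $\theta(R_b-R_{b+1})$ in cell $b$. So every active piece of type at most $l$ has mass at least $\theta\bar a/2$ in the union $I$ of the cells $b$ with $\bar k-\ell-m\le b<\bar k+\ell+m$. Hence $g(I)\ge\omega\theta\bar a/2$, and $\nu\le3\eta\,g(I)$. Finally, $2(\ell+m)\le642m^5$. □

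Next we convert (5) into a relative error bound. To cover every $\sigma$, we do this in a family of norms. For $0\le s<1/2$, write $(1-\zeta)^{-s}=\sum_{d\ge0}\alpha_d\zeta^d$, and define

$$(Gg)_i=\sum_{d\ge0}\alpha_dg_{i-d},\qquad(G^*x)_i=\sum_{d\ge0}\alpha_dx_{i+d}\qquad(i\ge1).$$

The $\alpha_d$ are nonnegative and nonincreasing, $\alpha_0=1$, and

$$d^s\le\alpha_0+\dots+\alpha_{d-1}=\prod_{i=1}^{d-1}\Big(1+\frac si\Big)\le2d^s. \tag{10}$$

In particular $\alpha\in\ell^2$. If $x\in V_t$, then $G^*x\in V_t$ and $(G^*x)_t=x_t$. For $s=0$ both maps are the identity, and this case suffices for question (2.).

**Proposition 2.** *Let $0\le s\le\bar s<1/2$.*

*i) Every finitely supported $q$ satisfies $\|Gq-\cos(\pi s)G^*q\|\le\sin(\pi s)\|Gq\|$.*

*ii) There is $K>0$, depending only on $\bar s$, such that (5) implies $\|GE_t(g,p)\|\le K\eta^{2-2s}\|Gg\|$.*

*Proof.* On $\mathbb Z$, the two convolutions have the symbols $(1-e^{\pm i\varphi})^{-s}$. These have equal moduli, and their arguments differ by some $\psi$ with $|\psi|\le\pi s$. Since $|1-\cos(\pi s)e^{i\psi}|\le\sin(\pi s)$, Parseval's identity gives (i) in $\ell^2(\mathbb Z)$. Restriction to the positive indices leaves $Gq$ unchanged and can only reduce the left-hand side.

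For (ii), put

$$L_j=2wn_j,\qquad b_j=3\eta\,g(I_j)L_j^{s-1/2},\qquad\chi(u)=\min\{u,1/u\}^{1/2-\bar s}.$$

By (10) and the monotonicity of $\alpha$, for $d\ge1$ the entry $t+d-1$ of $G\mathbf 1_{[t,t+L)}$ is at most $2d^s\min\{1,L/d\}$. Hence (5) gives

$$0\le(GE_t(g,p))_{t+d-1}\le4d^{-1/2}\sum_jb_j\,\chi(d/L_j),$$

and the entries before $t$ vanish. Since $L_{j+1}\ge2L_j$, the sums $\sum_j\chi(d/L_j)$ and $\sum_dd^{-1}\chi(d/L_j)$ are bounded by a constant $K_1$ depending only on $\bar s$. By the Cauchy–Schwarz inequality,

$$\|GE_t(g,p)\|^2\le16K_1^2\sum_jb_j^2.$$

Let $\tilde I_j$ be the union of $I_j$ and the next $|I_j|$ integers, and let $v_j=\mathbf 1_{\tilde I_j}/|\tilde I_j|^{1/2}$. The lower bound in (10) gives $g(I_j)|I_j|^{s-1/2}\le\sqrt2\,\langle Gg,v_j\rangle$. Since $|I_j|/L_j=321\eta^2$,

$$b_j\le54\sqrt2\,\eta^{2-2s}\langle Gg,v_j\rangle.$$

Finally, $0\le\langle v_i,v_j\rangle\le B^{-|i-j|/2}$, so the Gram matrix of the $v_j$ has norm at most $2$. Thus $\sum_j\langle Gg,v_j\rangle^2\le2\|Gg\|^2$, which proves (ii). □

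The last preliminary result is the upper bound for quadratics, against which the lower bound is to be compared.

**Proposition 3.** *Let $\sigma\in(0,1)$ and $\beta<\beta_Q(\sigma)$. For either oracle and every $N\ge2$, there is a method with one query per round that has the following property. For every continuous convex quadratic $f$ admissible for the oracle, and every minimizer $z^*$ of $f$,*

$$f(\hat z)-f(z^*)\le K_2N^{-\beta}\|z^0-z^*\|^2,$$

*where $K_2$ depends only on $\sigma$ and $\beta$.*

*Proof.* It suffices to obtain the bound with $(\ln N/N)^\beta$ in place of $N^{-\beta}$, for $1<\beta<\beta_Q(\sigma)$. For such $\beta$ we have $\sigma':=\sin(\beta\pi/2)>\sigma$. Assume $z^0=0$, and write $\nabla f(z)=M(z-z^*)$ with $M$ positive semidefinite.

Consider (P) first. Let $r=N^{-2/N}$ and $(1-r^2\zeta)^\beta=\sum_jd_j\zeta^j$. For $k=0,\dots,N-1$, query

$$z^k=-\sum_{j=1}^kd_j\tilde z^{k-j}$$

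with $\lambda=1$, and call the answer $\tilde z^k$. Output the average of the $\tilde z^k$ with weights $r^{-2k}/\Sigma$, where $\Sigma=\sum_{k<N}r^{-2k}$.

Put $u^k=\tilde z^k-z^*$, $y^k=\sum_{j\le k}d_ju^{k-j}$ and $b^k=(d_0+\dots+d_k)z^*$. Then $\tilde z^k-z^k=y^k+b^k$, so (1) reads

$$\|Mu^k+y^k+b^k\|\le\sigma\|y^k+b^k\|.$$

For a sequence $u$, let $\|u\|_r^2=\sum_{k<N}r^{-2k}\|u^k\|^2$ and $\hat u(\zeta)=\sum_{k<N}r^{-k}u^k\zeta^k$. Then $\hat y=\psi\hat u$ modulo $\zeta^N$, where $\psi=(1-r\zeta)^\beta$.

On the closed unit disc, $|\arg\psi|\le\beta\pi/2$ and $|\psi|\ge(1-r)^\beta$. By the spectral theorem, the analytic function $\psi(\psi+M)^{-1}$ has norm at most $1/\sigma'$ there. Parseval's identity gives

$$\sigma'\|y\|_r\le\|y+Mu\|_r\le\sigma\|y\|_r+2\|b\|_r,\qquad\|u\|_r\le(1-r)^{-\beta}\|y\|_r.$$

So both $\|y\|_r$ and $\|Mu\|_r$ are $O(\|b\|_r)$.

We have $\sum_jd_j=(1-r^2)^\beta$ and $\sum_j|d_j|r^{-2j}=2\beta$. Hence $\|b^k\|\le4\big((1-r)^\beta+r^{2k}\big)\|z^*\|$, and

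$$\|b\|_r^2\le32\,\Sigma\,\big((1-r)^{2\beta}+r^{2N-2}\big)\|z^*\|^2.$$

Here $r^{2N-2}=O(N^{-4})$, and $1-r$ is of order $\ln N/N$. By convexity,

$$f(\hat z)-f(z^*)\le\frac{\|u\|_r\|Mu\|_r}{2\Sigma}=O\big((\ln N/N)^\beta\big)\,\|z^*\|^2.$$

Under (G), choose $\lambda$ so large that $\sigma+1/\lambda<1$ and $\beta<\beta_Q(\sigma+1/\lambda)$. By (4), the point $\tilde z=z-a'/\lambda$ satisfies (1) with tolerance $\sigma+1/\lambda$. Apply the preceding method to $f/\lambda$. □

We can now give the main result. In it, "$0$-strongly convex" means convex.

**Theorem 1.** *Let $H$ be infinite-dimensional and $\sigma\in(0,1)$. There exist $\beta$ and $c>0$, depending only on $\sigma$, with*

*i) $\beta<\beta_Q(\sigma)$,*

*ii) $\beta\le2-c_0\sqrt\sigma/\ln(e/\sigma)$, where $c_0>0$ is an absolute constant,*

*such that the following holds for each of the oracles (P) and (G). For every $N\ge1$, every deterministic method with $N$ rounds, and every $\mu\in[0,cN^{-\beta}]$, there are a continuous $\mu$-strongly convex function $f:H\to\mathbb R$, a minimizer $z^*\neq z^0$ of $f$, and admissible answers for which*

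$$f(\hat z)-f(z^*)\ge\max\Big\{cN^{-\beta}\|z^0-z^*\|^2,\ \tfrac14\big(f(z^0)-f(z^*)\big)\Big\}.$$

*Under (G), the function $f$ has a $1$-Lipschitz gradient.*

*Proof.* Take $m\ge8$ and $0\le s\le\bar s<1/2$ such that

$$\sin(\pi s)+2\epsilon\le\sigma,\qquad\text{where }\epsilon=Km^{-2+2\bar s} \tag{11}$$

and $K$ is the constant of Proposition 2. We will prove the conclusion with

$$\beta=2-2s-\frac1{20\,m\ln m}, \tag{12}$$

and choose the parameters at the end. Assume $z^0=0$.

*The function.* Let $Q=C-2$. Choose $J$ with $Q^J\le N<Q^{J+1}$, and let $n_0=\lceil N/Q^J\rceil+1$. Write $\mathcal K,\phi,n,\gamma$ for the objects of Proposition 1 with index $J$. The set $\mathcal T_J$ contains indices $t_1<\dots<t_N$, and we put $t_0=0$. We regard $\phi$ as a function on sequences that depends only on their first $n$ entries. Set

$$h=\frac{(1-\sigma^2)\gamma}{\|\alpha\|^2},\qquad D^2=8n^{1-2s}.$$

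We have $n\le3N(B/Q)^J$ and $(Q/B)^2/\theta\ge(1-2\eta^2)^2/\theta\ge1+\eta/2$. Therefore

$$\gamma n^{2s-1}=\tfrac12\theta^{-J}n^{2s-2}\ge\tfrac1{18}N^{2s-2}(1+\eta/2)^J\ge\tfrac1{20}N^{-\beta}.$$

The last inequality uses $B^{J+1}>N$ and $\ln(1+\eta/2)/\ln B\ge1/(20m\ln m)$. Hence

$$h\ge c_1N^{-\beta}D^2,\qquad c_1=\frac{1-\sigma^2}{160\|\alpha\|^2}. \tag{13}$$

Let $0\le\mu\le\epsilon c_1N^{-\beta}$, so that $\mu D^2\le\epsilon h$. For a linear isometry $U:\ell^2\to H$, to be chosen below, define

$$z^*=-2n^{-s}U\mathbf 1_{[1,2n]},\qquad f(z)=h\max\{\phi(G^*U^*z),-2\}+\frac\mu2\|z-z^*\|^2.$$

By (10), the first $n$ entries of $G^*U^*z^*$ are at most $-2$. Thus

$$\langle UGg,z^*\rangle\le-2\qquad\text{for all }(g,p,\tau)\in\mathcal K. \tag{14}$$

It follows that $z^*$ minimizes $f$, with $f(z^*)=-2h$. Moreover $\|z^*\|=D$ and $f(0)-f(z^*)\le3h$.

*The answers under (P).* We choose the orthonormal vectors $Ue_i$ while the method runs. After seeing the queries of round $k$, choose those with $t_{k-1}<i\le t_k$ orthogonal to all queries made so far. After seeing $\hat z$, choose the remaining ones orthogonal to all queries and to $\hat z$. Then $U^*z\in V_{t_{k-1}}$ for every query $z$ of round $k$, and $U^*\hat z\in V_{t_N}$.

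Let $(z,\lambda)$ be a query of round $k$. Put $t=t_k$ and $\lambda'=(1-\sigma^2)\lambda$. For $(g,p,\tau)\in\mathcal K$, define

$$q=g-E_t(g,p),\qquad\tilde z=\frac{\lambda'z-h\cos(\pi s)\,UG^*q}{\lambda'+\mu},\qquad x=G^*U^*\tilde z.$$

The point $x\in V_t$ is an affine function of the triple. The map $x\mapsto\mathcal K(x)$ has a closed graph and nonempty convex values. By Kakutani's theorem, some triple belongs to $\mathcal K(x)$ for its own $x$. The oracle returns the corresponding $\tilde z$. Neither $\tilde z$ nor the values $f(z)$ and $f(\tilde z)$ depend on the later choices of the $Ue_i$.

We verify (1). Since $\lambda\ge1$,

$$x_t=-\frac{h\cos(\pi s)\,p_t}{\lambda'+\mu}\in[-\gamma p_t,0].$$

Propositions 1(b) and 2(ii) give $\|GE_t(g,p)\|\le\epsilon\|Gg\|$. Proposition 1(a) gives $\phi(x)>-1$, and so

$$\tilde v:=hUGg+\mu(\tilde z-z^*)\in\partial f(\tilde z).$$

By (14), $\langle UGg,\tilde z-z^*\rangle\ge\phi(x)+2>0$. Hence $\|\tilde v\|\ge h\|Gg\|$. Also by (14), $\|Gg\|\ge2/D$, so $\mu D\le\epsilon h\|Gg\|$.

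Put $a=\lambda'(z-\tilde z)=h\cos(\pi s)UG^*q+\mu\tilde z$. Then

$$\tilde v-a=hU\big(Gq-\cos(\pi s)G^*q\big)+hUGE_t(g,p)-\mu z^*.$$

Since $0\le q\le g$, we have $\|Gq\|\le\|Gg\|$. Proposition 2(i) and (11) now give

$$\|\tilde v-a\|\le\big(\sin(\pi s)+2\epsilon\big)\,h\|Gg\|\le\sigma\|\tilde v\|.$$

By (4), this is (1).

*The output.* By Proposition 1(a),

$$f\ge h\big(\langle UGg^\circ,\cdot\,\rangle-1\big),\qquad\langle UGg^\circ,\hat z\rangle=0. \tag{15}$$

Hence $f(\hat z)-f(z^*)\ge h$. Together with (13), this proves the conclusion for (P).

*The oracle (G).* Use the Moreau envelope $F(z)=\min_y\{f(y)+\frac12\|y-z\|^2\}$ as the objective. It has the same minimizers and minimum as $f$, and $F\le f$. It is $\mu/(1+\mu)$-strongly convex. Its gradient $\nabla F=I-P$ is $1$-Lipschitz, where $P$ is the proximal map of $f$. The value $F(z)$ is determined by $U^*z$ and $\|z\|$, so it can be disclosed.

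Given a query $z$, compute $\tilde z$ as above with $\lambda=1$. Since $\tilde z=P(\tilde z+\tilde v)$ and $P$ is nonexpansive,

$$\|\nabla F(z)-(z-\tilde z)\|=\|\tilde z-P(z)\|\le\|\tilde v+\tilde z-z\|\le\sigma\|z-\tilde z\|.$$

By (4), the answer $(1-\sigma^2)(z-\tilde z)$ satisfies (2) for $F$. From (15) and $h\|Gg^\circ\|^2\le h\|\alpha\|^2\le\gamma\le1/4$ we get

$$F(\hat z)-F(z^*)\ge h-\tfrac12h^2\|Gg^\circ\|^2\ge\tfrac34h. \tag{16}$$

To make $F$ $\mu$-strongly convex, construct $f$ with $2\mu$ in place of $\mu$. The conclusion therefore holds for both oracles with $c=\epsilon c_1/2$.

*The parameters.* For (i), take $\bar s=\frac1\pi\arcsin\sigma$ and, for large $m$, take $s=\frac1\pi\arcsin(\sigma-2\epsilon)$. Then (11) holds, and (12) becomes

$$\beta=\beta_Q(\sigma)+O(m^{-2+2\bar s})-\frac1{20\,m\ln m}.$$

Since $2-2\bar s>1$, this is smaller than $\beta_Q(\sigma)$ when $m$ is large enough.

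For (ii), take $s=\bar s=0$ and $m=\max\{8,\lceil\sqrt{2K/\sigma}\,\rceil\}$. Now $K$ is an absolute constant, (11) holds, and (12) gives (ii).

Of these two choices, the one with the smaller $\beta$ satisfies both items. □

**Remark:** Consider (G) on $(1/\kappa)$-strongly convex functions, and ask for a reduction of $f(z^0)-f(z^*)$ by a factor of $5$. By Theorem 1, every deterministic method needs more than $(c\kappa)^{1/\beta}$ rounds. By Proposition 3, $\kappa^{1/\beta_Q(\sigma)+o(1)}$ queries suffice on quadratics. So for every fixed $\sigma\in(0,1)$, the two complexities differ by at least a positive power of $\kappa$.

**Remark:** Let $\mu=0$ and $\sigma\le1/2$, and use the parameters chosen for (ii). Then (13) and (16) give the lower bound $\frac1{300}N^{-\beta}\|z^0-z^*\|^2$, whose constant does not depend on $\sigma$. Hence, if $\sigma$ may depend on $N$, a guarantee of order $N^{-2}$ requires

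$$\sigma=O\big((\ln\ln N/\ln N)^2\big).$$

When $\tilde v$ is disclosed, every fixed $\sigma<1$ allows that guarantee [9].

**Remark:** We have not optimized the constants. The constant $c_0$ is small, so (ii) goes below $\beta_Q(\sigma)$ only for very small $\sigma$, and the gap obtained in (i) is also small. The exact exponent for convex functions remains open.
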